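# Pinned manifolds above the Larkin mass: the Lifshitz tail of the ground-state Hessian and the volume at which its gap closes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a lattice elastic manifold of internal dimension $d$ and size $L$ in a smooth isotropic Gaussian potential on $\mathbb R^N$, with a confinement $\mu$ above a positive Larkin mass $\mu_c$. Fyodorov and Le Doussal found that the Hessian at the global minimum has a gap $\lambda_e$ when $N\to\infty$ before $L\to\infty$. We determine how far this result extends when $N$ and $L$ diverge together. For every $\lambda\in(0,\lambda_e)$ outside a countable set, the mean number of eigenvalues below $\lambda$ per site is $e^{-N\Phi(\lambda)+o(N)}$, however fast $L$ grows. The rate $\Phi$ is given by a variational formula on $\mathbb Z^d$. If $L^d=e^{\alpha N+o(N)}$, the lowest eigenvalue converges to the inverse function of $\Phi$ at $\alpha$. For $d\le7$ it therefore converges to $\lambda_e$ if and only if $\ln L=o(N)$, while for $d\ge8$ this limit survives up to an exponentially large volume. In every dimension the gap closes at a finite $\alpha_c$, which is of order $(\mu-\mu_c)^{\max(3-d/2,\,0)}$ near the Larkin mass.

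## 1. Introduction

### 1.1 The model and earlier results

Domain walls, vortex lines and other elastic objects in a random medium are described by a displacement field $u(x)\in\mathbb R^N$. We take $x\in\Omega=(\mathbb Z/L\mathbb Z)^d$, with $d\ge1$, and the energy
$$\mathcal H[u]=\tfrac12\langle u,Au\rangle+\sum_{x\in\Omega}V_x(u(x)),\qquad A=\mu-t\Delta. \tag{1}$$
Here $\Delta$ is the nearest-neighbour Laplacian and $t>0$. The $V_x$ are independent centred Gaussian fields with covariance $NB(|u-u'|^2/N)$. We assume that $B(q)=\int_0^\infty e^{-sq}\nu(ds)$ for a finite measure $\nu$ with finite fourth moment, so that $V_x$ is $C^2$. The unit of energy is fixed by $4B''(0)=1$.

The Hessian at the global minimum $u_0$ is
$$K=A+W,\qquad W=\bigoplus_x\nabla^2V_x(u_0(x)).$$
Matrices indexed by sites act as the identity on $\mathbb R^N$.

Put $I_l(m)=\int_{[-\pi,\pi]^d}\frac{d^dk}{(2\pi)^d}(m-t\Delta(k))^{-l}$. The Larkin mass solves $I_2(\mu_c)=1$. A solution $\mu_c>0$ always exists for $d\le4$, and it exists for $d\ge5$ when $t$ is small enough. **Throughout we assume $\mu>\mu_c>0$.**

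Building on the replica theory of Mézard and Parisi [2], Fyodorov and Le Doussal [1] computed the spectral density of $K$ for $N\to\infty$ at fixed $L$. Letting $L\to\infty$ afterwards, they found for $\mu>\mu_c$ the lower edge
$$\lambda_e=\mu+I_1(\mu)-\mu_c-I_1(\mu_c)>0. \tag{2}$$
Xu and Zeng [4] proved this prediction for the spectral measure at fixed $L$. They used the work of Ben Arous, Bourgade and McKenna [3], who showed that the annealed complexity vanishes above the Larkin mass. Ben Arous and Kivimae [5] obtained the free energy and the boundary of the replica-symmetric phase. All these works let $N\to\infty$ first.

### 1.2 Motivation and aims

The order of limits should matter. At finite $N$ an infinite pinned medium is expected to have arbitrarily soft modes [6], carried by rare regions which the large-$N$ saddle point does not see. So (2) should fail beyond some volume.

The conclusion of [1] proposes two related problems: coordinated limits of $N$ and $L$, and large deviations of the lowest eigenvalue. We treat both at fixed $t$ and $\mu>\mu_c$, for deviations into the gap. We construct the rare regions, prove that no cheaper ones exist, and deduce the gap at every volume.

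The difficulty is that $K$ is evaluated at the global minimum of an arbitrarily large system. Replacing that minimum by a sum over local minima, as in [4], allows an error $e^{o(N)}$ per site. This is useless once the number of sites is large. We work instead with exact inequalities for the ground state itself.

## 2. Summary of results

### 2.1 The rate function

A *profile* is a bounded function on $\mathbb Z^d$, also viewed as a diagonal operator. We write $a\cdot b$ and $|a|$ for the $\ell^2$ product and norm.

A profile $a$ is *coercive* if $A+a$ is bounded below by a positive constant. We then set
$$G_a=(A+a)^{-1},\qquad g(a)=\operatorname{diag}G_a,\qquad (T_a)_{xy}=(G_a)_{xy}^2,\qquad b(a)=a+g(a).$$
A coercive profile is *stable* if $\sum_{k\ge0}T_a^k\mathbf 1$ is bounded. Stability of $a=0$ is exactly the condition $\mu>\mu_c$.

A profile $b$ is *gapped* if $b=b(a)$ for a stable $a$. This is the deformed semicircle equation of [1] without translation invariance. The stable solution is unique (Lemma 3), and we write $D(b)=A+a$.

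For finitely supported $c\ge0$ define
$$S_D(c)=\tfrac12|c|^2-\sum_{k\ge2}\frac{\operatorname{Tr}(cD^{-1})^k}{k}=\tfrac12|c|^2+\operatorname{Tr}cD^{-1}+\ln\det(1-cD^{-1}), \tag{3}$$
with the value $-\infty$ if the series diverges. If $b$ is gapped, let
$$M(b)=\tfrac12\inf_{c\ge0,\ c\ne0}\ \sup_{s\ge0}S_{D(b)}(sc).$$
Otherwise let $M(b)=0$.

Let $\mathcal S$ be the set of finitely supported stable profiles $a\le0$. The rate function is
$$\Phi(\lambda)=\inf_{a\in\mathcal S}\big[Q(a)+M(b(a)-\lambda)\big],\qquad Q(a)=\tfrac12|a|^2+a\cdot g(a)-\ln\det(1+aG_0). \tag{4}$$
The term $Q(a)$ is the cost of a region where the mean curvatures $N^{-1}\operatorname{Tr}W_x$ follow $b(a)$. The term $M$ is the further cost of pulling one eigenvalue out of the spectrum of that region.

### 2.2 Eigenvalues inside the gap

In all statements $N\to\infty$ and $L=L_N\to\infty$, at any relative speed. Let $n_N(\lambda)$ be the mean number of eigenvalues of $K$ in $[0,\lambda]$, divided by $L^d$.

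**Theorem 1.** *The function $\Phi$ is positive, bounded and strictly decreasing on $(0,\lambda_e)$. For $\lambda$ in this interval,*
$$-\Phi(\lambda-)\le\liminf\frac{\ln n_N(\lambda)}N\le\limsup\frac{\ln n_N(\lambda)}N\le-\Phi(\lambda+).$$

The two bounds agree outside a countable set. Since $L_N$ is arbitrary, the theorem includes the thermodynamic limit taken before $N\to\infty$.

**Theorem 2.** *Suppose that $N^{-1}\ln L^d\to\alpha\in[0,\infty]$. Then, in probability,*
$$\lambda_{\min}(K)\to\lambda_*(\alpha):=\sup\{\lambda\in(0,\lambda_e):\Phi(\lambda)>\alpha\},\qquad \sup\emptyset=0.$$
*In particular, $\lambda_*(\alpha)=\lambda_e$ if and only if $\alpha\le\alpha_0:=\Phi(\lambda_e-)$, and $\lambda_*(\alpha)=0$ if and only if $\alpha\ge\alpha_c:=\Phi(0+)$.*

**Theorem 3.** *With constants depending on $d,t,\mu$,*
$$\Phi(\lambda)\asymp(\lambda_e-\lambda)^{(2-d/4)_+}\qquad(0<\lambda<\lambda_e).$$
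*With constants depending on $d,t$,*
$$\alpha_c\asymp(\mu-\mu_c)^{(3-d/2)_+}\qquad(\mu\downarrow\mu_c).$$

For $d\le7$ we thus have $\alpha_0=0$, and (2) gives the lowest eigenvalue if and only if $\ln L=o(N)$. For $d\ge8$ we have $\alpha_0>0$. In all cases the gap decreases continuously from $\lambda_e$ to $0$ as $\alpha$ goes from $\alpha_0$ to $\alpha_c$. The answer depends on $B$ only through $B''(0)$.

### 2.3 Related work and outline

The closest rigorous result is the large deviation principle of Guionnet, Husson and Reker [7] for the extreme eigenvalue of a Gaussian Kronecker matrix. It concerns a fixed number of GOE blocks, with no conditioning on a minimum, and corresponds to the term $M$ in a finite box. Our treatment of that term adapts the tilting by spherical integrals, and the use of eigenvector profiles, from [7, 8]. For a single site with $D=m>1$, formula (3) gives $M=\frac14(m^2-m^{-2})-\ln m$, the GOE rate of [9].

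Lifshitz tails of the unconditioned $N$-channel operator on a line were recently computed in [10]. The description of such tails by an optimal fluctuation is classical [11]. The exponents $(8-d)/4$ and $(6-d)/4$ also arise in instanton calculations for the square-root gap edge of disordered superconductors [12]. The second matches $\alpha_c$, since $\lambda_e\asymp(\mu-\mu_c)^2$.

Section 3 derives (4) and proves Theorems 1 and 2. Section 4 proves Theorem 3 by deterministic arguments, and also supplies the positivity and boundedness of $\Phi$. Section 5 concludes. The Appendix treats the equation $b=a+g(a)$.

## 3. Derivation of the rate function

A subscript $\Lambda$ denotes restriction to a box, and $X_\Lambda=\lambda_{\min}(K_\Lambda)$. Boxes stay fixed as $N,L\to\infty$. For finitely supported coercive $a$, the operator $A+a$ on the torus is uniformly positive for large $L$, and its inverse converges entrywise to $G_a$.

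### 3.1 The disorder seen from the ground state

Let $\gamma$ be the law of the potential $V(w)=\sum_xV_x(w_x)$. Under $\gamma$ we set
$$Y(w)=V(w)-V(0)-\nabla V(0)\cdot w,\qquad W=\nabla^2V(0).$$
Write $W_x=\tau_x+Z_x$, with $\tau_x$ scalar and $Z_x$ traceless.

The entries of $W_x$ have covariance $N^{-1}(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. So $W$ is a standard Gaussian vector for the scalar product
$$\langle U,W\rangle_*=\sum_x\Big[N'\,\frac{\operatorname{Tr}U_x}N\,\tau_x+\frac N2\operatorname{Tr}U_xZ_x\Big],\qquad N'=\frac{N^2}{N+2}. \tag{5}$$
For $N\ge2$, the operator norms of the blocks satisfy $\sum_x\|U_x\|^2\le4\|U\|_*^2/N$.

We will need to vary the elastic matrix. For any positive definite $\mathcal A$ on $(\mathbb R^N)^\Omega$, let $P_{\mathcal A}$ be the law of $W$ at the ground state of (1) with $A$ replaced by $\mathcal A$. The following is a form of the Kac–Rice formula, based on the statistical tilt symmetry [13].

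**Lemma 1.** *For $F\ge0$,*
$$E_{\mathcal A}F(W)=\frac1{\det\mathcal A}\,E_\gamma\Big[F(W)\det(\mathcal A+W)\,\mathbf 1\big\{\tfrac12\langle w,\mathcal Aw\rangle+Y(w)\ge0\ \ \forall w\big\}\Big]. \tag{6}$$

*Proof.* Let $u(h)$ minimise $\mathcal H[u]-h\cdot u$. The minimum is a finite concave function of $h$, so $u(h)$ is unique for almost every $h$. By stationarity of $V$, the probability of uniqueness does not depend on $h$, and hence equals one. For the same reason, the law of the pair $(u(h)-\mathcal A^{-1}h,\ \nabla^2V(u(h)))$ does not depend on $h$.

For any probability density $\chi$ it follows that
$$\det\mathcal A\cdot E_{\mathcal A}F=E\int\chi(u(h))\,F\big(\nabla^2V(u(h))\big)\,dh.$$
Apply the area formula to $h=\nabla\mathcal H(u)$, on the set of points $u$ where $\mathcal H$ lies above its tangent plane. Stationarity in $u$ then gives (6). ∎

Call a block-diagonal $U\ge0$ *admissible* if $\operatorname{Tr}U_x\le2(N+2)\lambda_{\min}(U_x)$ for all $x$. Nonnegative profiles are admissible. In the next lemma all determinants are on $(\mathbb R^N)^\Omega$.

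**Lemma 2.**

(a) *The density of $P_{\mathcal A}$ with respect to $\gamma$ is log-concave in $W$.*

(b) *If $0<\mathcal A'\le\mathcal A$, then $P_{\mathcal A'}\le(\det\mathcal A/\det\mathcal A')\,P_{\mathcal A}$.*

(c) *Let $a$ be finitely supported and coercive. The density of $W_\Lambda$ under $P_{A+a}$ has $L^2(\gamma)$ norm at most $e^{CN}$, with $C$ independent of $N$ and of large $L$.*

(d) *If $U$ is admissible, $A-U>0$ and $F\ge0$, then*
$$E_A\big[e^{-\langle U,W\rangle_*-\|U\|_*^2/2}F(W)\big]\ge\frac{\det(A-U)}{\det A}\,E_{A-U}F(W-U). \tag{7}$$

(e) *For profiles $c,p\ge0$,*
$$E_A\Big[\frac{\det(K+p)}{\det K}\,e^{\langle c-p,W\rangle_*-\|c-p\|_*^2/2}\Big]\le\frac{\det(A+c)}{\det A}. \tag{8}$$

*Proof.* (a) The constraint in (6) is convex in $Y$, and $Y$ is a linear function of $W$ plus an independent Gaussian field. By Prékopa's theorem, applied to finitely many $w$ and followed by a limit, the conditional probability of the constraint is log-concave in $W$. The constraint implies $\mathcal A+W\ge0$, and the determinant is log-concave on that cone.

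(b) The determinant and the indicator in (6) both increase with $\mathcal A$.

(c) Let $\mathcal A=A+a$. In (6), bound the determinant by the product of its minors on $\Lambda$ and $\Lambda^c$, and keep the constraint only for $w$ supported in $\Lambda^c$. Integrate over the disorder in $\Lambda^c$, using (6) there with $F=1$. Since $\det\mathcal A_{\Lambda^c}/\det\mathcal A=\det(\mathcal A^{-1})_\Lambda$, the density is at most $(\|\mathcal A^{-1}\|\,\|\mathcal A_\Lambda+W_\Lambda\|)^{N|\Lambda|}$. Gaussian tails of $\|W_\Lambda\|$ give the claim.

(d), (e) Tilting $\gamma$ by $e^{\langle U,W\rangle_*-\|U\|_*^2/2}$ shifts $W$ by $U$ and $Y$ by $f_U(w)=\operatorname{Cov}(Y(w),\langle U,W\rangle_*)$. This function is a sum over sites. At one site put
$$\Theta=\frac N2\Big(U-\frac{\operatorname{Tr}U}{N+2}\Big),\qquad q=\frac{|w|^2}N,\qquad\theta=\frac{\langle w,\Theta w\rangle}{|w|^2}.$$
Then $\langle U,W\rangle_*=\operatorname{Tr}\Theta W$, and differentiating the covariance gives
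$$f_U(w)=2(B'(q)-B'(0))\operatorname{Tr}\Theta+4qB''(q)\theta.$$
This is nonnegative when $U\ge0$ is scalar. Moreover
$$\tfrac12\langle w,Uw\rangle-f_U(w)=2r_1\operatorname{Tr}\Theta+4r_2\theta,$$
where $r_1=\int_0^q(B''(0)-B''(s))\,ds$ and $r_2=q(B''(0)-B''(q))$.

Since $B''$ is convex and decreasing, $2r_1\ge r_2\ge0$. Admissibility gives $\operatorname{Tr}\Theta\ge0$ and $\operatorname{Tr}\Theta+4\theta\ge0$. Hence $f_U(w)\le\frac12\langle w,Uw\rangle$ for admissible $U$.

Now write the left side of (7) using (6) and perform the shift. The constraint becomes $\frac12\langle w,Aw\rangle+Y-f_U\ge0$, which is implied by the constraint for $A-U$. In (8) it becomes $\frac12\langle w,Aw\rangle+Y+f_c-f_p\ge0$, which implies the constraint for $A+c$. In each case (6) finishes the proof. ∎

We use two theorems on a probability measure with log-concave density relative to a standard Gaussian.

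First, it is the image of the Gaussian under a 1-Lipschitz map [14]. So if $F$ is $l$-Lipschitz for $\|\cdot\|_*$ and $\mathsf G$ is the normal distribution function, then for $r\ge0$
$$\operatorname{Var}_AF\le l^2,\qquad \mathsf G^{-1}\big(P_A(F\le s+r)\big)\ge\mathsf G^{-1}\big(P_A(F\le s)\big)+r/l. \tag{9}$$

Second, if the measure is centred, the mean of any convex function is at most its Gaussian mean [15]. Under $P_{A+a}$, the law of $Z_\Lambda$ given $\tau_\Lambda$ has a log-concave density, and it is centred by $O(N)$ invariance. Therefore
$$E_{A+a}[F(Z_\Lambda)\mid\tau_\Lambda]\le E_\gamma F(Z_\Lambda)\qquad\text{for convex }F. \tag{10}$$

### 3.2 The typical spectrum in a box

The definitions of Section 2.1 apply in a box, with $A_\Lambda$ in place of $A$. We then write $D_\Lambda(b)$. The next two lemmas are proved in the Appendix.

**Lemma 3.** *Parts (i) and (ii) hold in a box and in $\mathbb Z^d$.*

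(i) *If $a$ is stable, $a'$ is coercive and $b(a')\le b(a)-\delta$ with $\delta\ge0$, then $a-a'\ge\delta\sum_{k\ge0}T_a^k\mathbf 1$.*

(ii) *A profile $b$ is gapped if and only if $b\ge b(a')+\delta$ for some coercive $a'$ and some $\delta>0$.*

(iii) *A gapped profile stays gapped when it is increased or restricted to a smaller box. The entries of $D_\Lambda(b)^{-1}$ are positive, continuous and strictly decreasing in $b$, and they increase with $\Lambda$. If $b$ is gapped in $\mathbb Z^d$, they converge to those of $D(b)^{-1}$.*

(iv) *If, for some $\delta>0$, the profile $b-\delta$ is gapped in every box, then $b$ is gapped in $\mathbb Z^d$.*

By the series in (3), $M$ is nondecreasing in $b$. So $\Phi$ is nonincreasing.

For a profile $b$ let $H_b=A_\Lambda+b+Z_\Lambda$ and $e_\Lambda(b)=\sup\{\lambda:b-\lambda\text{ is gapped in }\Lambda\}$.

**Lemma 4.** *The following limits hold in probability under $\gamma$. The spectral measure of $H_b$ converges to a law with lower edge $e_\Lambda(b)$, and $\lambda_{\min}(H_b)\to e_\Lambda(b)$. If $b$ is gapped in $\Lambda$ and $D=D_\Lambda(b)$, then*
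$$\tfrac1N\operatorname{Tr}(H_b^{-1})_{xy}\to(D^{-1})_{xy},\qquad \tfrac1N\ln\det H_b\to\psi(b):=\ln\det D+\tfrac12|\operatorname{diag}D^{-1}|^2.$$

Each argument below uses finitely many profiles. Choose sets $\mathcal G_N$ of values of $Z_\Lambda$, with $\gamma(\mathcal G_N)\ge\frac12$, on which the corresponding limits hold uniformly. Call $Z_\Lambda$ *typical* if it lies within Hilbert–Schmidt distance $N^{1/4}$ of some $Z'\in\mathcal G_N$.

By Gaussian concentration, the atypical set has $\gamma$-measure at most $e^{-N^{3/2}/4}$. By Lemma 2(c), it is also negligible on every scale $e^{-CN}$ under $P_{A+a}$. In the same way we may confine $\tau_\Lambda$ to a large fixed cube, up to an error $e^{-CN}$ with $C$ as large as we wish. By Hölder's inequality, both statements remain true with a weight $e^{O(N)|\tau_\Lambda|}$.

For typical $Z_\Lambda$, the trace norm of $Z_\Lambda-Z'$ is $o(N)$. So the last two limits of Lemma 4 hold for typical $Z_\Lambda$ whenever $H_b$ is bounded below by a positive constant.

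### 3.3 Fluctuations of the local curvatures

Set $\mathcal L(a)=\frac12|a|^2+\ln\det(1+aG_0)$. Then $\nabla\mathcal L(a)=b(a)$ and $Q(a)=a\cdot b(a)-\mathcal L(a)$.

If $a\in\mathcal S$ and $0\le s\le1$, then $T_{sa}\le T_a$ entrywise, so $sa\in\mathcal S$. Differentiating in $s$ gives
$$Q(a)=\int_0^1s\;a\cdot(1-T_{sa})a\;ds. \tag{11}$$
Stability implies $\|T_a\|<1$ on $\ell^2$, by Schur's test. Hence $Q(sa)$ increases with $s$, and $0\le Q(a)\le\frac12|a|^2$.

**Proposition 5.** *For every finitely supported stable $a$, of any sign,*
$$\limsup N^{-1}\ln E_A\,e^{N'a\cdot\tau}\le\mathcal L(a).$$
*If $a\in\mathcal S$, then under $P_{A+a}$ we have $a_x+\tau_x\to b(a)_x$ in probability, for each $x$.*

*Proof.* Let $b=b(a)$ and $p=\max(-a,0)$. Take a box $\Lambda\supset\operatorname{supp}a$ and put
$$D=D_\Lambda(b),\qquad y=\operatorname{diag}D^{-1},\qquad z=y-\operatorname{diag}D_\Lambda(b+p)^{-1}\ge0.$$
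Thus $D_\Lambda(b+p)=D+p+z$.

A positive matrix $J$ satisfies $(J^{-1})_\Lambda\ge(J_\Lambda)^{-1}$. Hence
$$\ln\frac{\det(K+p)}{\det K}\ge\int_0^1\operatorname{Tr}p\,(K_\Lambda+sp)^{-1}ds=\ln\frac{\det(K_\Lambda+p)}{\det K_\Lambda}.$$
The integral is convex in $K_\Lambda>0$. Bound it below by its tangent at $A_\Lambda+b+Z'$. For typical $Z_\Lambda$ and bounded $\tau_\Lambda$, it is at least
$$N\big[\psi(b+p)-\psi(b)-z\cdot(\tau-b)\big]-o(N).$$

Apply (8) with $c=a+p+z\ge0$. The terms $z\cdot\tau$ cancel, and the upper limit in the statement is at most
$$\begin{aligned}&\tfrac12|a+z|^2+\ln\det(1+cG_0)-\psi(b+p)+\psi(b)-z\cdot b\\&\qquad=\mathcal L(a)+\ln\frac{\det(1+(p+z)G_a)}{\det(1+(p+z)D^{-1})}-z\cdot(g(a)-y).\end{aligned}$$

Lemma 3(i) gives $D\ge(A+a)_\Lambda$, so $D^{-1}\le(G_a)_\Lambda$ as quadratic forms. For matrices $J\ge J'\ge0$ we have $\ln\det(1+J)-\ln\det(1+J')\le\operatorname{Tr}(J-J')$. The logarithm above is therefore at most $(p+z)\cdot(g(a)-y)$.

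The whole expression is at most $\mathcal L(a)+p\cdot(g(a)-y)$. By Lemma 3(iii) this tends to $\mathcal L(a)$ as $\Lambda\uparrow\mathbb Z^d$.

For the second claim use (7) with $U=-a$. For small $h$ supported at $x$, the profile $a+h$ is stable, and
$$E_{A+a}\,e^{N'h\cdot(a+\tau)}\le\exp\big(N[\mathcal L(a+h)-\mathcal L(a)]+o(N)\big).$$
Chernoff's bound and $\nabla\mathcal L(a)=b(a)$ conclude the proof. ∎

### 3.4 Upper bound on the probability of a soft mode

**Lemma 6.** *For every box $\Lambda$ and every profile $b$ on $\mathbb Z^d$,*
$$E_\gamma\big(-\lambda_{\min}(H_b)\big)_+\le e^{-NM(b)+o(N)}.$$

*Proof.* Put $H=H_b$ and $X=\lambda_{\min}(H)$. All moments of $X$ are bounded. So we may assume that $b$ is gapped, and by Hölder's inequality it suffices to bound $\gamma(X\le0)$.

Let $D=D_\Lambda(b)$, $y=\operatorname{diag}D^{-1}$ and $0<\varepsilon<e_\Lambda(b)$. For large $N$, the function $f=\min(\varepsilon,(\varepsilon-X)_+)$ vanishes with probability at least $\frac12$. The Gaussian Poincaré inequality gives
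$$\varepsilon^2\gamma(X\le0)\le E_\gamma f^2\le2\operatorname{Var}_\gamma f\le\tfrac8N\,\gamma(0<X<\varepsilon).$$

Let $v$ be the lowest unit eigenvector of $H$. Cut the simplex of values of $(|v_x|^2)_{x\in\Lambda}$ into finitely many cells of diameter at most $\varepsilon$. Fix one cell. Let $\mathcal E$ be the event that $Z_\Lambda$ is typical, $0<X<\varepsilon$, and $(|v_x|^2)$ lies in this cell.

Choose $\rho$ in the cell, and let $c=s\rho$ maximise $S_D$ on the ray through $\rho$. Then $D-c>0$, so $s\le\operatorname{Tr}D$. By Lemma 3(iii) and (3), $S_D(c)\ge2M(b)$.

Below, $o_\varepsilon$ tends to zero with $\varepsilon$, uniformly over cells. Lebesgue measure $d\phi$ includes a factor $(2\pi)^{-1/2}$ per coordinate. Define
$$\mathcal J=\int_{\mathcal T}e^{-\langle\phi,H\phi\rangle/2}d\phi,\qquad\mathcal T=\big\{\phi:\ \big||\phi_x|^2/N-y_x-c_x\big|\le o_\varepsilon\ \ \forall x\in\Lambda\big\}.$$
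We have $E_\gamma e^{-\langle\phi,Z\phi\rangle/2}\le\exp(\sum_x|\phi_x|^4/4N)$. Linearising this exponent at $|\phi_x|^2/N=y_x+c_x$ gives
$$E_\gamma\mathcal J\le\det(D-c)^{-N/2}\,e^{-N|y+c|^2/4+No_\varepsilon}.$$

On $\mathcal E$ we bound $\mathcal J$ from below. Replace $H$ by $H+\varepsilon$ and substitute $\phi=\phi'+\sqrt{Ns}\,v$. Under the Gaussian law of $\phi'$ with covariance $(H+\varepsilon)^{-1}\le\varepsilon^{-1}$, the vector $(|\phi'_x|^2/N)$ concentrates at $\operatorname{diag}D_\Lambda(b+\varepsilon)^{-1}$, and each $\phi'_x\cdot v_x$ has bounded variance. So $\phi\in\mathcal T$ with probability tending to one, for a suitable tolerance in $\mathcal T$. The substitution loses at most a factor $e^{-Ns\varepsilon-o(N)}$. Hence on $\mathcal E$
$$\mathcal J\ge\det(H+\varepsilon)^{-1/2}e^{-No_\varepsilon}\ge e^{-N\psi(b)/2-No_\varepsilon}.$$

Markov's inequality yields $\gamma(\mathcal E)\le e^{-NS_D(c)/2+No_\varepsilon}$. Sum over the cells, let $N\to\infty$, and then let $\varepsilon\to0$. ∎

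**Proposition 7.** *For every box $\Lambda$ and $0<\lambda<\lambda'<\lambda_e$,*
$$\limsup N^{-1}\ln P_A(X_\Lambda\le\lambda)\le-\Phi(\lambda').$$

*Proof.* Fix $0<\ell<\Phi(\lambda')$ and set
$$\mathcal K=\{a\in\mathcal S:\operatorname{supp}a\subset\Lambda,\ Q(a)\le\ell\}.$$
By (11), $\mathcal K$ is star-shaped about $0$.

It is also compact. For $a\in\mathcal K$, formula (4) forces $M(b(a)-\lambda')>0$. So $b(a)-\lambda'=b(a')$ for a stable $a'$, and Lemma 3(i) gives
$$\lambda'\sum_kT_a^k\mathbf 1\le a-a'\le\mu+2dt,\qquad A+a\ge\lambda'.$$
These bounds pass to limits, so limits of elements of $\mathcal K$ are stable.

Put $\eta=(\lambda'-\lambda)/2$. Cover the bounded range of $\tau_\Lambda$ by finitely many cubes $\{\xi-\eta\le\tau_\Lambda\le\xi\}$. For one such cube, let $a$ maximise $a\cdot\xi-\mathcal L(a)$ over $\mathcal K$. The radial derivative $a\cdot(\xi-b(a))$ is nonnegative, so the maximum is at least $Q(a)$. Since $a\le0$, Proposition 5 gives
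$$P_A(\tau_\Lambda\le\xi)\le e^{-NQ(a)+o(N)}.$$
If $Q(a)=\ell$, this bound is sufficient.

If $Q(a)<\ell$, any coordinate of $a$ in $\Lambda$ can be lowered slightly without leaving $\mathcal K$. Maximality then gives $\xi\ge b(a)$ on $\Lambda$. On the cube we thus have
$$\mathbf 1\{X_\Lambda\le\lambda\}\le\eta^{-1}\big(\lambda'-\lambda_{\min}(H_{b(a)})\big)_+.$$
The right side is convex in $Z_\Lambda$. By (10) and Lemma 6, its conditional mean given $\tau_\Lambda$ is at most $e^{-NM(b(a)-\lambda')+o(N)}$.

By (4), every cube contributes at most $e^{-N\ell+o(N)}$. Let $\ell\uparrow\Phi(\lambda')$. ∎

### 3.5 Construction of a soft mode

**Proposition 8.** *For $0<\lambda<\lambda'<\lambda_e$ and $\eta>0$, there is a box $\Lambda$ such that*
$$\liminf N^{-1}\ln P_A(X_\Lambda\le\lambda')\ge-\Phi(\lambda)-\eta.$$

*Proof.* Fix a nearly optimal $a\in\mathcal S$ in (4), and put $b=b(a)$.

**Case 1: $b-\lambda$ is not gapped.** By Lemma 3(iv), some box $\Lambda\supset\operatorname{supp}a$ has $e_\Lambda(b)<\lambda'$. For $Z'\in\mathcal G_N$, a positive fraction of the eigenvalues of $A_\Lambda+b+Z'$ lie a fixed distance below $\lambda'$.

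Under $P_{A+a}$, with probability tending to one, $Z_\Lambda$ is typical and $a+\tau=b+o(1)$ on $\Lambda$. The Hoffman–Wielandt inequality then gives
$$P_{A+a}\big(\lambda_{\min}((A+a+W)_\Lambda)\le\lambda'\big)\to1. \tag{12}$$
Apply (7), with $U=-a$, to the event that $X_\Lambda\le\lambda'$ and $\tau_\Lambda=b+o(1)$. Its probability is at least $e^{-NQ(a)-o(N)}$, as required.

**Case 2: $b-\lambda$ is gapped.** Let $D=D(b-\lambda)$, and fix a nearly optimal direction $c$ in $M(b-\lambda)$. We will soften the elastic matrix by one rank-one term at each site of a box. The symbol $\circ$ denotes the entrywise product.

*Step 1: the strength of the perturbation.* Put $\Gamma_s=(D-sc)^{-1}$. By Lemma 3(i), $D\le A+a-\lambda$. Hence $G_a\le\vartheta D^{-1}$ as quadratic forms, for some $\vartheta<1$. The Schur product theorem gives $\|\Gamma_s\circ G_a\|\le\vartheta\|\Gamma_s\circ D^{-1}\|$.

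The norm $\|\Gamma_s\circ D^{-1}\|$ is continuous in $s$. It is less than one at $s=0$, by stability, and it diverges as $D-sc$ loses positivity. So there is $s_0$ with
$$\|\Gamma_{s_0}\circ G_a\|<1<\|\Gamma_{s_0}\circ D^{-1}\|.$$

Write $D_\Lambda=D_\Lambda(b-\lambda)$ and $y=\operatorname{diag}D_\Lambda^{-1}$. By Lemma 3(iii), we can choose a box containing the supports of $a$ and $c$ such that
$$\|(D_\Lambda-s_0c)^{-1}\circ D_\Lambda^{-1}\|>1,\qquad\sup_{s\le s_0}S_{D_\Lambda}(sc)\le\sup_sS_D(sc)+\eta. \tag{13}$$

Take $\varepsilon>0$ with $\lambda+3\varepsilon<\min(\lambda',e_\Lambda(b))$, and let $R_j=D_\Lambda(b-\lambda-j\varepsilon)^{-1}$ for $0\le j\le3$. We have $\|D_\Lambda^{-1}\circ R_2\|\le\|R_2\circ R_2\|<1$. So for some $s\in(0,s_0)$, the matrix $\Gamma=(D_\Lambda-sc)^{-1}$ satisfies $\|\Gamma\circ R_2\|=1$. Entrywise monotonicity and the Perron–Frobenius theorem give
$$\|\Gamma\circ R_1\|<1<\|\Gamma\circ R_3\|,\qquad\|\Gamma\circ(G_a)_\Lambda\|<1. \tag{14}$$

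*Step 2: the softened manifold.* Let $\mathcal T$ be the set of $\phi\in(\mathbb R^N)^\Lambda$ with $|\phi_x\cdot\phi_{x'}/N-\Gamma_{xx'}|\le N^{-1/4}$ for all $x,x'$. For $\phi\in\mathcal T$, extended by zero, put
$$U=-a+\Pi,\qquad\Pi_x=\frac{\phi_x\phi_x^{T}}N+\frac{|\phi_x|^2}{N^2}.$$
The last term makes $U$ admissible. All estimates below are uniform in $\phi\in\mathcal T$.

We use the Birman–Schwinger principle. For $J>0$, the matrix $J-\bigoplus_x\phi_x\phi_x^T/N$ is positive if and only if
$$\mathcal B_{xx'}=\langle\phi_x,(J^{-1})_{xx'}\phi_{x'}\rangle/N$$
has norm less than one. The ratio of the two determinants is $\det(1-\mathcal B)$. The scalar part of $\Pi$ has norm $O(1/N)$ and trace $O(1)$.

Take first $J=A+a$. The last inequality in (14) shows that $A-U>0$ and that $\det(A-U)/\det(A+a)$ is bounded below. By Lemma 2(b),
$$P_{A-U}\le C\,P_{A+a}. \tag{15}$$

Next let $K^0=(A+a+W)_\Lambda$. Under $P_{A+a}$ the following hold with probability tending to one.

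- We have $a+\tau=b+o(1)$ on $\Lambda$, by Proposition 5.
- We have $\lambda_{\min}(K^0)\ge e_\Lambda(b)-o(1)$. This follows from (10) for $F=(e_\Lambda(b)-\lambda_{\min}(H_b))_+$, whose $\gamma$-mean tends to zero.
- By typicality, $\ln\det(K^0-\lambda)=N\psi(b-\lambda)+o(N)$, and the normalised block traces of $(K^0-\lambda-j\varepsilon)^{-1}$ equal $R_j+o(1)$.
- For $J=K^0-\lambda-j\varepsilon$, the matrix $\mathcal B$ equals $\Gamma\circ R_j+o(1)$.

The last point follows from $O(N)$ invariance. Indeed, for a bounded matrix $J'$, bounded vectors $v,v'$ and a Haar rotation $O$, the variable $\langle Ov,J'Ov'\rangle$ has mean $(v\cdot v')\operatorname{Tr}J'/N$ and variance $O(1/N)$.

By (15), all four statements also hold under $P_{A-U}$. The Hessian of that model, restricted to $\Lambda$, is $K^0-\Pi$. By (14), its lowest eigenvalue lies in $(\lambda+\varepsilon/2,\lambda')$, and $\ln\det(K^0-\Pi-\lambda)=N\psi(b-\lambda)+o(N)$.

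Consequently $P_{A-U}(W-U\in\mathcal E)\to1$ for every $\delta>0$, where
$$\mathcal E=\Big\{\lambda<X_\Lambda\le\lambda',\quad\max_\Lambda|\tau-b|\le\delta,\quad\ln\det(K_\Lambda-\lambda)\ge N(\psi(b-\lambda)-\delta)\Big\}.$$
This event does not depend on $\phi$.

*Step 3: the cost.* Put $r_x=|\phi_x|^2/N$. By (5), $\|U\|_*^2=N|a|^2+\frac N2|r|^2+O(1)$. Since $A_\Lambda+b-\lambda=D_\Lambda+y$, on $\mathcal E$ we have
$$\langle U,W\rangle_*=\tfrac12\langle\phi,(K_\Lambda-\lambda)\phi\rangle-\tfrac12\langle\phi,(D_\Lambda+y)\phi\rangle-Na\cdot b+O(\delta N).$$
Insert these expressions in (7), and use $|r|^2\ge2r\cdot(y+sc)-|y+sc|^2$. This gives
$$E_A\big[e^{-\langle\phi,(K_\Lambda-\lambda)\phi\rangle/2};\mathcal E\big]\ge e^{-\langle\phi,(D_\Lambda-sc)\phi\rangle/2}\;e^{-N[Q(a)+|y+sc|^2/4+O(\delta)]}.$$

Integrate over $\phi\in\mathcal T$. The left side is at most $P_A(\mathcal E)\,e^{-N(\psi(b-\lambda)-\delta)/2}$. The Gaussian law with covariance $\Gamma$ gives $\mathcal T$ probability tending to one, so the integral on the right is $(1-o(1))\det(D_\Lambda-sc)^{-N/2}$. Therefore
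$$\liminf N^{-1}\ln P_A(\mathcal E)\ge-Q(a)-\tfrac12S_{D_\Lambda}(sc)-O(\delta).$$
Letting $\delta\to0$ and using (13) finishes the proof. ∎

### 3.6 From one box to the whole manifold

*Proof of Theorem 1.* Let $\Lambda$ be a cube of side $R$. Choose $\chi$ supported in $\Lambda$ with $|\chi|=1$ and $|\nabla\chi|^2\le CR^{-2}$, and let $\chi_z$ be its translates. The matrices $\sum_z\chi_zK\chi_z$ and $K$ differ only in their nearest-neighbour entries, by $O(R^{-2})$. So for any $\lambda_1$,
$$K\ge\lambda_1-CR^{-2}-\sum_z\chi_z(\lambda_1-K_{\Lambda+z})_+\chi_z.$$
If $\lambda_1-CR^{-2}>\lambda$, the number of eigenvalues in $[0,\lambda]$ is at most the rank of the last sum. Hence $n_N(\lambda)\le N|\Lambda|\,P_A(X_\Lambda\le\lambda_1)$. Proposition 7 gives the upper bound.

For any fixed box, the torus contains a family of pairwise disjoint, non-adjacent translates whose number is proportional to $L^d$. By the min–max principle, $K$ has at least as many eigenvalues in $[0,\lambda]$ as there are members of this family with $X_{\Lambda+z}\le\lambda$. Proposition 8 gives the lower bound.

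Positivity and boundedness of $\Phi$ are proved in Section 4. For strict monotonicity, let $\lambda_1<\lambda_2$. The function $X_\Lambda$ is $2N^{-1/2}$-Lipschitz. Apply the second inequality in (9) between two levels inside $(\lambda_1,\lambda_2)$. Use Proposition 8 at the lower level and Proposition 7 at the upper one. Since $\mathsf G^{-1}(e^{-N\ell})\sim-\sqrt{2N\ell}$, we obtain
$$\sqrt{2\Phi(\lambda_1)}\ge\sqrt{2\Phi(\lambda_2)}+\tfrac12(\lambda_2-\lambda_1).\qquad∎$$

*Proof of Theorem 2.* If $0<\lambda<\lambda_*(\alpha)$, then $\Phi(\lambda+)>\alpha$. So $P_A(\lambda_{\min}(K)\le\lambda)\le L^dn_N(\lambda)\to0$. Also $K\ge0$ always. This proves the lower bound.

Suppose that $\lambda_*(\alpha)<\lambda_1<\lambda_2<\lambda<\lambda_e$. Strict monotonicity gives $\Phi(\lambda_1)<\alpha$. By Proposition 8, some box satisfies $L^dP_A(X_\Lambda\le\lambda_2)\to\infty$. Summing over a family of translates as above, put
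$$\mathcal X=\Big(\sum_z(\lambda-X_{\Lambda+z})_+^2\Big)^{1/2}.$$
Then $E_A\mathcal X^2\to\infty$. Because the boxes are disjoint, $\mathcal X$ is $2N^{-1/2}$-Lipschitz. By (9),
$$P_A(\lambda_{\min}(K)>\lambda)\le P_A(\mathcal X=0)\le\frac{\operatorname{Var}_A\mathcal X}{E_A\mathcal X^2}\to0.$$

It remains to show that $\lambda_{\min}(K)\le\lambda_e+o(1)$ in all cases. The profile $g(0)-\lambda_e$ is not gapped. Indeed, by uniqueness a stable solution would be a constant $m-\mu$ with $m>\mu_c$, and $m+I_1(m)$ is strictly increasing on $[\mu_c,\infty)$. So the proof of (12) applies with $a=0$ and any $\lambda'>\lambda_e$. ∎

## 4. Analysis of the rate function

We now prove Theorem 3. Unless stated otherwise, constants depend only on $d$, $t$ and an upper bound for $\mu$.

For $\lambda\in(0,\lambda_e)$, let $m\in(\mu_c,\mu)$ solve $m+I_1(m)=\mu+I_1(\mu)-\lambda$. The constant profile $a_\lambda=m-\mu$ is stable, and $b(a_\lambda)=g(0)-\lambda$. Put
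$$\sigma=m-\mu_c,\qquad T=T_{a_\lambda},\qquad\mathcal D(c)=c\cdot(1-T)c,\qquad\kappa_p=\sigma^{(1-d/(2p))_+}.$$
Then $\lambda_e-\lambda\asymp\sigma^2$. The Fourier symbol of $1-T$ is
$$1-I_2(m)+\sum_xT_{0x}(1-\cos k\cdot x)\asymp\sigma+|k|^2.$$

We use the lattice Sobolev inequality
$$\|f\|_q\lesssim\sigma^{-(s/2-d/4+d/(2q))_+}\,\|(\sigma-\Delta)^{s/2}f\|_2\qquad(s=1,2;\ \ 2<q<\infty).$$
It follows from the continuum inequality by scaling and band-limited interpolation. For $p=3,4$ it gives
$$\|c\|_{2p/(p-1)}^2\lesssim\kappa_p^{-1}\mathcal D(c),\qquad\|(1-T)^{-1}f\|_p\lesssim\kappa_p^{-1}\|f\|_{p/2}. \tag{16}$$
For $p=3$ the second bound follows from the first by duality. For $p=4$ it is the case $s=2$, $q=4$.

### 4.1 Lower bounds

Let $0\le u\le\mu_c/2$ and $\bar G=(\mu_c/2-t\Delta)^{-1}$. The resolvent identity gives $T_{a_\lambda-u}-T\le2\bar G\circ(\bar Gu\bar G)$ entrywise. For $c\ge0$, Hölder's inequality and (16) then yield
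$$c\cdot(T_{a_\lambda-u}-T)c\lesssim\sum_xu_x(\bar Gc)_x^2\lesssim\kappa_p^{-1}\|u\|_p\,\mathcal D(c). \tag{17}$$

**Lemma 9.** *There is $\eta>0$ with the following property. Let $p\in\{3,4\}$, and let $u_1\ge0$ satisfy $\|u_1\|_p\le\eta\kappa_p$. If $b\ge g(0)-(1-T)u_1$, then $M(b-\lambda')\gtrsim\kappa_3^3$ for all $\lambda'<\lambda$.*

*Proof.* By (16), for small $\eta$ the map
$$u\mapsto u_1+\tfrac2{\mu_c}(1-T)^{-1}T(u^2)$$
is a contraction of $\{u\ge0:\|u\|_p\le2\eta\kappa_p\}$. Let $u$ be its fixed point and put $a'=a_\lambda-u$. For small $\eta$ we have $u\le\mu_c/2$. The expansion (A1) of the Appendix gives
$$b(a')\le g(0)-\lambda-(1-T)u+\tfrac2{\mu_c}T(u^2)\le b-\lambda.$$
By Lemma 3(i) and (ii), $b-\lambda'$ is gapped and $D(b-\lambda')^{-1}\le G_{a'}$ entrywise. It thus suffices to bound $S_{A+a'}$ from below.

We have $\operatorname{Tr}(cG_{a'})^k\le(2/\mu_c)^k\sum_xc_x^k$. So for $0\le c\le\mu_c/4$, the bounds (16) and (17) give
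$$S_{A+a'}(c)\ge\tfrac14\mathcal D(c)-C\|c\|_3^3\ge\tfrac14\mathcal D(c)-C'\big(\mathcal D(c)/\kappa_3\big)^{3/2}.$$
Every ray contains a point with $\mathcal D(c)=\eta'\kappa_3^3$. For small fixed $\eta'$, this point satisfies $c\le\mu_c/4$ by (16), and $S_{A+a'}(c)\ge\mathcal D(c)/8$. ∎

*The bound on $\Phi$.* Here constants may depend on $\mu$. Let $a\in\mathcal S$ and $\beta=-a$. Then $b(a)\ge g(0)-\beta$. Fix a small $\eta'>0$.

If $|\beta|\le\eta'\kappa_4^2$, Lemma 9 applies with $p=4$ and $u_1=(1-T)^{-1}\beta$. It gives $M(b(a)-\lambda')\gtrsim\kappa_3^3\gtrsim\kappa_4^4$.

Otherwise choose $s<1$ with $|s\beta|=\eta'\kappa_4^2$. For $s'\le s$ we have $\|T_{s'a}\|\le I_2(\frac{\mu+\mu_c}2)<1$. So (11) gives $Q(a)\ge Q(sa)\gtrsim\kappa_4^4$.

Thus $\Phi(\lambda')\gtrsim\kappa_4^4\asymp(\lambda_e-\lambda)^{(2-d/4)_+}$ for all $\lambda'<\lambda$. Let $\lambda\downarrow\lambda'$.

*The bound on $\alpha_c$.* Choose $\lambda$ so that $\sigma=(\mu-\mu_c)/2$. The symbols of $1-T$ and $1-T_0$ are then comparable. For $a=-\beta\in\mathcal S$, the lower bound in (A1) gives $b(a)\ge g(0)-(1-T)u_1$, where
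$$u_1=(1-T)^{-1}(1-T_0)\beta=\beta+(1-T)^{-1}(T-T_0)\beta\ge0.$$
By (16), $\|u_1\|_3^2\lesssim\kappa_3^{-1}\mathcal D(\beta)$.

If $\mathcal D(\beta)\le\eta'\kappa_3^3$, Lemma 9 applies with $p=3$.

Otherwise choose $s<1$ with $\mathcal D(s\beta)=\eta'\kappa_3^3$. For $s'\le s$ we have $T_{s'a}\le T_{a_\lambda-s\beta}$ entrywise. So (17) with $u=s\beta$ and (11) give $Q(a)\ge Q(sa)\ge\mathcal D(s\beta)/4$.

In both cases the cost is at least a constant times $\kappa_3^3$. Hence $\alpha_c\gtrsim(\mu-\mu_c)^{(3-d/2)_+}$.

### 4.2 Upper bounds

Taking $a=0$ gives $\Phi(\lambda)\le M(g(0))$, and $D(g(0))=A$. A direction $c$ supported at one site shows that $\Phi\le(\mu+2dt)^2/4$. This proves boundedness. It also settles the bound on $\Phi$ for $d\ge8$, and the bound on $\alpha_c$ for $d\ge6$.

*The bound on $\alpha_c$.* Keep only the term $k=2$ and the diagonal part of the term $k=3$ in (3). Maximising over $s$ gives
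$$\alpha_c\lesssim\frac{(c\cdot(1-T_0)c)^3}{(\sum_xc_x^3)^2}.$$
Take $c_x=(1-|x|/R)_+$ with $R=(\mu-\mu_c)^{-1/2}$. The result is $\alpha_c\lesssim(\mu-\mu_c)^{3-d/2}$.

*The bound on $\Phi$.* Constants may again depend on $\mu$. By boundedness we may assume that $\varepsilon=\lambda_e-\lambda$ is small.

Let $\Lambda$ be the cube of radius $R$ and let $a=-C_0\varepsilon\mathbf 1_\Lambda$. Since $I_2(\mu)<1$, we can fix $C_0$ so that, for small $\varepsilon$, the profile $a$ is stable and
$$b(a)\le-C_0\varepsilon+I_1(\mu-C_0\varepsilon)\le g(0)-2\varepsilon\quad\text{on }\Lambda.$$

Suppose that $b(a)-\lambda$ is gapped, and write $D(b(a)-\lambda)=\mu_c-t\Delta+u$. By Lemma 3(i) this operator is at most $A$. Let $T_c=T_{\mu_c-\mu}$, which is a symmetric stochastic kernel with exponential decay. Expanding around $\mu_c-t\Delta$ by (A1) gives
$$(1-T_c)u+\|A\|^{-1}T_c(u^2)\le-\varepsilon\quad\text{on }\Lambda.$$
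Multiply by any $\chi\ge0$ supported in $\Lambda$, sum, and complete the square in $u$. This yields
$$\varepsilon\sum_x\chi_x\lesssim\sum_x\frac{((1-T_c)\chi)_x^2}{(T_c\chi)_x}. \tag{18}$$

Choose $\chi=h^2$, with $h_x=\zeta(x/R)^2$ for a smooth bump $\zeta$. Then
$$(T_c\chi-\chi)_x=\sum_y(T_c)_{xy}(h_y-h_x)^2+2h_x\sum_y(T_c)_{xy}(h_y-h_x).$$
For the first sum, use $(h_y-h_x)^2\lesssim R^{-2}|x-y|^2(h_x+h_y)$ and the Cauchy–Schwarz inequality. In the second, the linear Taylor term cancels by symmetry. Since $h_x^2\lesssim(T_c\chi)_x$, both contributions are $O(R^{-2}(T_c\chi)_x^{1/2})$.

Each summand in (18) is therefore $O(R^{-4})$. Outside the cube of radius $2R$ the summand equals $(T_c\chi)_x$, and its total there is exponentially small. So (18) implies $\varepsilon\lesssim R^{-4}$.

For $R=C_1\varepsilon^{-1/4}$ with $C_1$ large, $b(a)-\lambda$ is consequently not gapped. Hence
$$\Phi(\lambda)\le Q(a)\le\tfrac12|a|^2\lesssim\varepsilon^{2-d/4}.$$
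This completes the proof of Theorem 3. ∎

## 5. Conclusion

Above a positive Larkin mass, the gap computed in [1] is the limit of the lowest Hessian eigenvalue exactly for volumes up to $e^{\alpha_0N+o(N)}$, and $\alpha_0$ vanishes precisely when $d\le7$. In larger volumes the lowest eigenvalue comes from a rare region of bounded size. It reaches zero at the volume $e^{\alpha_cN}$.

Several questions remain. We have not shown that $\Phi$ is continuous, or that the infimum in (4) is attained. We also do not know whether $e^{\alpha_cN}$ is the volume at which a second local minimum first appears. Finally, our theorems do not cover the gap predicted in [1] below the Larkin mass, in the one-step phase, although Lemmas 1 and 2 hold there unchanged.

## Appendix. The inhomogeneous deformed semicircle equation

For coercive $a$, the matrix $G_a$ has a convergent random-walk expansion with positive terms. So its entries are positive, strictly decreasing in $a$, and increasing in the domain.

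If $a$ and $a+u$ are coercive, the second-order resolvent identity gives
$$\|A+a+u\|^{-1}\,T_a(u^2)\le g(a+u)-g(a)+T_au\le\|G_{a+u}\|\,T_a(u^2). \tag{A1}$$

A coercive $a$ is stable if and only if $(1-T_a)v\ge\delta$ for some bounded $v\ge0$ and some $\delta>0$. Equivalently, $T_a$ has spectral radius less than one on $\ell^\infty$. This is an open condition on $a$.

*Proof of Lemma 3.* (i) By (A1), $(1-T_a)(a-a')\ge b(a)-b(a')\ge\delta$. Apply the positive operator $\sum_kT_a^k$.

(ii) Suppose that $b=b(a)$ with $a$ stable. Take $a'=a-\varepsilon(1-T_a)^{-1}\mathbf 1$. By (A1), $b(a')\le b-\varepsilon+O(\varepsilon^2)$.

Conversely, iterate $a_{n+1}=b-g(a_n)$ from $a_0=a'$. The sequence increases and is bounded by $b$. Its limit $a$ solves $b(a)=b$. By (A1), $(1-T_a)(a-a')\ge\delta$, so $a$ is stable.

(iii) Shrinking the domain lowers $g$. The monotonicity statements therefore follow from (i) and (ii). Continuity follows from the implicit function theorem.

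Let $b=b(a)$ be gapped in $\mathbb Z^d$. The stable solutions $a^\Lambda$ in boxes decrease to some $\hat a\ge a$. By monotone convergence in the walk expansion, $D_\Lambda(b)^{-1}\to G_{\hat a}$ entrywise, so $b(\hat a)=b$. Part (i) gives $\hat a=a$.

(iv) The stable solutions $a^\Lambda$ for $b-\delta$ decrease to a bounded $\hat a$ with $A+\hat a\ge0$. So $a'=\hat a+\delta/2$ is coercive. On any fixed box, $a^\Lambda\le a'$ once $\Lambda$ is large. The walk expansion then gives $g(a')\le b-\delta-\hat a$, that is, $b(a')\le b-\delta/2$. Apply (ii). ∎

*Proof of Lemma 4.* The $Z_x$ differ from independent GOE matrices by scalars which tend to zero. By strong asymptotic freeness [16], the block moments and the spectrum of $H_b$ converge to those of
$$(A_\Lambda+b)\otimes1+\sum_xe_xe_x^T\otimes s_x,$$
where the $s_x$ are free standard semicircular elements. Let $e$ be the bottom of the spectrum of this operator. It is also the lower edge of its spectral distribution.

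For $\lambda<e$, the partial trace $R(\lambda)$ of the resolvent is positive and increasing in $\lambda$. It solves the matrix Dyson equation [16]
$$R^{-1}=A_\Lambda+b-\lambda-\operatorname{diag}R.$$
So $a(\lambda)=b-\lambda-\operatorname{diag}R(\lambda)$ is coercive and $b(a(\lambda))=b-\lambda$. For small $\delta>0$, the vector $v=a(\lambda)-a(\lambda+\delta)\ge0$ satisfies $(1-T_{a(\lambda)})v\ge\delta$ by (A1). Hence $a(\lambda)$ is stable. This shows that $e\le e_\Lambda(b)$ and $R(\lambda)=D_\Lambda(b-\lambda)^{-1}$.

Lehner's formula [17] states that
$$e=\sup_{R>0}\lambda_{\min}\big(A_\Lambda+b-R^{-1}-\operatorname{diag}R\big).$$
Taking $R=D_\Lambda(b-\lambda)^{-1}$ shows that $e\ge e_\Lambda(b)$. If $b$ is gapped, then $e>0$ by Lemma 3(ii), and the limit of the block traces follows.

Finally, $\psi(b+s)$ and the limit of $N^{-1}\ln\det(H_b+s)$ both have derivative $\operatorname{Tr}R(-s)$ in $s\ge0$. Both equal $|\Lambda|\ln s+o(1)$ as $s\to\infty$, so they coincide. ∎
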